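\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\sn}[1]{\|#1\|_{(k)}}

\begin{document}
\title{\bf Private Mirror Peeling Can Create Independence:\\
Adaptive False Discovery Rate Control\\ under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The differentially private AdaPT procedure of \citet{xia2023} needs null
$p$-values that are independent and mirror-conservative. We show that the
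privacy mechanism can supply both properties, even when hypotheses vastly
outnumber individuals. Given $N$ records from an arbitrary distribution on
$[-1,1]^n$ with unknown mean $\theta$ and covariance $\Sigma$, we construct an
$(\epsilon,\delta)$-differentially private algorithm whose output is within
total variation distance $\delta$ of the $m$ most extreme coordinates of
$\Nor(\theta,\hat\sigma^2I)$. The scale $\hat\sigma$ is released, and for any
fixed $\eta>0$,
\[
N\hat\sigma^2\le(1+\eta)\|\Sigma\|+\frac{m\,\mathrm{polylog}(nN/\delta)}{\epsilon^2N}.
\]
Thus $n$ may be exponential in a power of $N$. The leading constant is optimal,
and the second term is optimal up to logarithms. Every guarantee for the top
$m$ of independent Gaussian statistics transfers to this output. In particular,
AdaPT has false discovery rate at most $\alpha+\delta$ in finite samples, with
no assumption on dependence or symmetry. The key step shows that the extremes
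of a Gaussian vector remain well defined for certain indefinite covariance
matrices.

\vspace{9pt}\noindent{\it Key words and phrases: differential privacy; false
discovery rate; dependence; comparison of experiments.}

\section{Introduction}

\subsection{Differential privacy}

Summary statistics from a large study can reveal who took part in it
\citep{homer2008}. Differential privacy \citep{dwork2006} limits this risk by
randomizing what is published. The required noise grows with the number of
published statistics, and a study of $N$ individuals often tests $n\gg N$
hypotheses. Private testing procedures therefore release only the $m$ most
promising statistics, a step called \emph{peeling} \citep{dwork2021}.

\subsection{False Discovery Rate Control}

If a procedure makes $R$ rejections, $V$ of them false, its false discovery
rate is $\mathrm{FDR}=\E[V/\max(R,1)]$ \citep{bh1995}. The AdaPT procedure of
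\citet{lei2018} controls the FDR while an analyst learns the rejection region
from side information. It assumes that the null $p$-values are independent and
\emph{mirror-conservative}:
\begin{equation}\label{eq:mirror}
\PP(p_i\in[a_1,a_2])\le\PP(p_i\in[1-a_2,1-a_1]),\qquad 0\le a_1\le a_2\le1/2 .
\end{equation}
These assumptions are hard to justify where privacy matters. All tests use the
same individuals, so they are usually dependent, and a $p$-value based on a
normal approximation to skewed data need not satisfy \eqref{eq:mirror}. The
failure can be severe. If all tests are copies of one uniform null test, AdaPT
started at threshold $0.45$ rejects everything with probability at least
$0.45$, at any level $\alpha\ge1/n$.

\subsection{Related Work and Contributions}

Our starting point is \citet{xia2023}. They add noise that preserves
\eqref{eq:mirror}, select the $m$ most extreme $p$-values from both tails
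(\emph{mirror peeling}), and run AdaPT. They ask whether such conservativeness
assumptions are necessary. \citet{wang2025} treat super-uniform $p$-values,
with the logarithmic correction of \citet{by2001} under dependence.
\citet{kuang2026} allow arbitrary dependence by using private $e$-values.
Neither paper supports AdaPT. \citet{kuang2026} also point out a gap in the
privacy analysis of Gaussian peeling in the other two papers; we do not rely on
that analysis.

We show that a private algorithm can \emph{create} the assumptions of AdaPT.
From arbitrary bounded records, it reproduces the law of mirror peeling applied
to independent Gaussian statistics with the correct means
(Theorem~\ref{thm:main}). The sample size needs to be nearly linear in $m$ but
only polylogarithmic in $n$. Selection and testing use the same records. This
gives finite-sample FDR control for AdaPT under unknown dependence
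(Theorem~\ref{thm:fdr}), which for $n\gg N$ is, to our knowledge, new even
without privacy. Peeling is essential here. With or without privacy, the whole
Gaussian vector cannot be simulated at this noise level when $n\gg N$
(Theorem~\ref{thm:lower}).

The closest probabilistic results are high-dimensional central limit theorems
\citep{cck2013,cck2023,aronow2026}. They also allow $n\gg N$, but their Gaussian
has the unknown covariance $\Sigma$, and their error is in general at least of
order $N^{-1/2}$. Our Gaussian has a known scalar covariance, and our error can
be smaller than any power of $N$.

Several ingredients have precedents. Whitening by added noise is implicit in
fixed-design knockoffs \citep{barber2015}, as \citet{li2021} explain, but there
the statistics are Gaussian with known correlations. Subtracting an estimated
covariance from injected noise appears in \citet{vollmer2016}. \citet{lou2024}
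use nearly positive signed kernels to convert one known noise family into
another. \citet{chen2026} use the classical Poisson product estimator to sample
accurately from noisy gradients, with guarantees governed by the Euclidean size
of the noise. We also use propose-test-release \citep{dworklei2009}, and our
selection is one-shot, like that of \citet{qiao2021}. The main new tool is
Theorem~\ref{thm:inv}, which lets us subtract a covariance matrix even when the
difference is far from positive semidefinite.

Section 2 fixes the model. Section 3 gives the algorithm and its guarantees,
Section 4 the lower bounds, and Section 5 a discussion. Proofs are in the
appendix.

\section{Preliminaries}

\subsection{Differential Privacy}

A dataset consists of records $X_1,\dots,X_N\in[-1,1]^n$. Two datasets are
neighbors if they differ in one record.

\begin{defi}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
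$\PP(\mathcal M(\mathcal D)\in O)\le e^\epsilon\,\PP(\mathcal M(\mathcal D')\in O)+\delta$
for all neighbors $\mathcal D,\mathcal D'$ and all events $O$.
\end{defi}

We use three standard facts \citep{dworkroth2014}. Adding Laplace noise of scale
$\Delta/\epsilon$ to a statistic that changes by at most $\Delta$ between
neighbors is $(\epsilon,0)$-DP. Privacy parameters add under adaptive
composition. Post-processing preserves them.

Privacy must hold for all datasets. For statistical statements, the records are
i.i.d.\ from an unknown law $P$ with mean $\theta$ and covariance $\Sigma$.

\subsection{Adaptive False Discovery Rate Control}

AdaPT maintains a threshold $t_i\le1/2$ for each hypothesis. If
$\min(p_i,1-p_i)\le t_i$, the analyst sees only the unordered pair
$\{p_i,1-p_i\}$; otherwise she sees $p_i$. She also sees public covariates and
the counts $R=\#\{i:p_i\le t_i\}$ and $R'=\#\{i:p_i\ge1-t_i\}$. She lowers the
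thresholds by any rule until $(1+R')/\max(R,1)\le\alpha$, and then rejects
$\{i:p_i\le t_i\}$. If this never happens, she rejects nothing. By Theorem 1 of
\citet{lei2018}, $\mathrm{FDR}\le\alpha$ whenever the null $p$-values satisfy
\eqref{eq:mirror} and are independent of each other and of the non-null ones.

For a vector $v$, let $\Pi_m(v)$ be the set of pairs $(i,v_i)$ for the $m$
largest values of $|v_i|$, with ties broken by index. This is mirror peeling on
the scale of $z$-statistics. Our goal is the following property.

\begin{defi}\label{def:sim}
A mechanism is a \emph{$(\sigma,\delta)$-simulation at $P$} if, on $N$ i.i.d.\
records from $P$, its output is within total variation distance $\delta$ of
\[
\big(\hat\sigma,\ \Pi_m(\theta+\hat\sigma Z)\big),\qquad Z\sim\Nor(0,I_n),
\]
for some random variable $\hat\sigma\in(0,\sigma]$ independent of $Z$.
\end{defi}

The center is the population mean, so $\hat\sigma Z$ accounts for both the
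sampling error and the privacy noise.

For a symmetric matrix $S$, write $\|S\|$ for its operator norm, $\|S\|_{\max}$
for its largest absolute entry, and $S_A$ for its principal submatrix on $A$.
Put $\sn S=\max_{|A|=k}\|S_A\|$. If $k\ge\min(2,n)$, then
$\|S\|_{\max}\le\sn S\le k\|S\|_{\max}$. The letters $c,C$ and the notation
$O(\cdot)$ refer to absolute constants.

\section{Methodology}

Fix $1\le m\le n$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and an accuracy
parameter $b\in(0,1/10]$. Define
\begin{equation}\label{eq:par}
\begin{gathered}
L=\log(nN/\delta),\qquad \beta=e^{-10L},\qquad k=\min\{n,\,16m+\lceil640L\rceil\},\\
a=\frac1{1-b},\qquad T=\frac{20L}{b^2},\qquad \rho=\frac b{C_1L^2},\qquad
G=\frac{C_2\,kL^{10}}{b^5\epsilon^2}.
\end{gathered}
\end{equation}
Throughout this section we assume $N\ge C_0L/b^2$. The absolute constants
$C_1,C_2,C_0$ are large and are chosen in that order.

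To whiten the sum of the records, one would like to add noise with covariance
$\tau^2I-S$, where $S$ is their scatter matrix and $\tau^2\approx N\|\Sigma\|$.
There are two obstacles. First, $S$ has rank at most $N$ and typically has trace
of order $nN$. Then $\|S\|\gtrsim n$, and no such noise exists when
$n\gg N\|\Sigma\|$. Second, correcting the covariance leaves the higher
cumulants unchanged. We treat these in turn.

\subsection{Peeling with an Indefinite Covariance}

Let $r>0$ and $s^2=C_1L^2r^2$. A pair $(\Gamma,B)$ of symmetric $n\times n$
matrices is \emph{admissible} if
\[
\Gamma\succeq s^2I\qquad\text{and}\qquad\sn{B-4r^2I}\le2r^2 .
\]
The matrices $B$ and $\Gamma+B$ may have very negative eigenvalues, but every
$k\times k$ principal submatrix of $B$ is a covariance matrix. That is all the
following algorithm needs from $B$.

\begin{algorithm}[H]
\caption{Two-Stage Mirror Peeling}\label{alg:two}
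\begin{algorithmic}[1]
\Require vectors $y,u\in\R^n$ and a pair $(\Gamma,B)$.
\State Draw $W\sim\Nor(y,\Gamma)$. Let $A$ index the $k$ largest values of $|W_i|$.
\State Given $W$, draw $\zeta\sim\Nor(u_A,B_A)$.
\State Return $\Pi_m(W_A+\zeta)$.
\end{algorithmic}
\end{algorithm}

Let $Q(y,\Gamma;u,B)$ be the law of the output.

\begin{theorem}\label{thm:inv}
\begin{enumerate}
\item[(i)] If $(\Gamma,B)$ and $(\Gamma',B')$ are admissible,
$\Gamma+B=\Gamma'+B'$ and $\|u\|_\infty\le r$, then for every $y$,
\[
\TV\big(Q(y+u,\Gamma';0,B'),\ Q(y,\Gamma;u,B)\big)\le45n\beta .
\]
\item[(ii)] If $\Gamma\succeq s^2I$ and $Y\sim\Nor(y,\Gamma+4r^2I)$, then
$Q(y,\Gamma;0,4r^2I)$ is within total variation distance $3\beta$ of the law of
$\Pi_m(Y)$.
\end{enumerate}
\end{theorem}

Up to a negligible error, the output law depends only on $y+u$ and $\Gamma+B$.
We may regard it as the law of the top $m$ of a Gaussian vector with the
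possibly indefinite covariance $\Gamma+B$. In a proof, we can then move the
contribution of any one record into the second stage. There it no longer affects
the choice of $A$, and it acts on only $k$ coordinates. Both our privacy and our
distributional guarantees follow from this observation.

\subsection{Random Weights}

The second obstacle is removed by a variant of Skorokhod embedding. Let
\begin{equation}\label{eq:q}
q(t)=\frac{a^2}{\sqrt{2\pi}}\,t^{-5/2}\exp\Big\{-\frac{(a-bt)^2}{2t}\Big\},\qquad t>0 .
\end{equation}
Draw $\kappa^\circ$ from $q$. Set $(U,\kappa)=(a-b\kappa^\circ,\kappa^\circ)$ if
$\kappa^\circ<T$, and $(U,\kappa)=(0,0)$ otherwise. Then $0\le\kappa\le T$ and
$|U|\le bT$.

\begin{lemma}\label{lem:weights}
The function $q$ is a probability density, and $\E\kappa\le a$. Let
$f:\R^k\to[0,1]$ be measurable, and let $H(u,B)$ be its integral under
$\Nor(u,B)$. If $B\succ0$ and $B\succeq Txx^\top$, then
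\[
\big|\E H(Ux,B-\kappa xx^\top)-H(0,B)-x^\top\nabla_uH(0,B)\big|\le\beta .
\]
\end{lemma}

So adding $Ux$ to the mean and subtracting $\kappa xx^\top$ from the covariance
has an effect that is linear in $x$, up to $\beta$. After averaging over a random
record, only its mean remains.

\subsection{The Differentially Private Algorithm}

We measure a symmetric matrix by
\begin{equation}\label{eq:F}
F(S)=\min\big\{\lambda\ge0:\ S=M+E,\ \ M\preceq\lambda I,\ \ \sn E\le\rho\lambda\big\},
\end{equation}
where $M,E$ range over symmetric matrices. The function $F$ is positively
homogeneous, subadditive, and monotone in the semidefinite order. Taking $E=0$
or $M=0$ gives $F(S)\le\|S\|$ and $F(S)\le\sn S/\rho$. Consequently
\begin{equation}\label{eq:lip}
|F(S)-F(S')|\le\sn{S-S'}/\rho .
\end{equation}
Also, $\sn S\le(1+\rho)F(S)$ if $S\succeq0$. Let $N_0=\lceil bN\rceil$,
$N_1=N-N_0$ and $\nu=(1-b)N_1$.

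\begin{algorithm}[H]
\caption{Private Whitened Mirror Peeling}\label{alg:main}
\begin{algorithmic}[1]
\Require records $X_1,\dots,X_N$ and parameters $m,\epsilon,\delta,b$.
\State Let $\hat\theta,\hat\Sigma$ be the empirical mean and covariance (divisor
$N_0$) of the first $N_0$ records. Draw independent Laplace variables
$\ell_1,\ell_2$ of scale $G/(10L)$.
\State Set $\Lambda=a^3\max\{NF(\hat\Sigma)+\ell_1,0\}+7G$, and
\[
\tau^2=(1+2b)\Lambda,\qquad s^2=b\Lambda,\qquad r^2=\rho\Lambda,\qquad\hat\sigma=\tau/\nu .
\]
\State Draw $K\sim\mathrm{Poisson}(\nu)$ and independent copies $(U_j,\kappa_j)$
of $(U,\kappa)$. With $x_j=X_{N_0+j}-\hat\theta$, set
\[
y=\nu\hat\theta+\sum_{j\le\min(K,N_1)}U_jx_j,\qquad
S=\sum_{j\le\min(K,N_1)}\kappa_jx_jx_j^\top .
\]
\State If $F(S)+\ell_2>\Lambda-2G$ or $F(S)>\Lambda$, return the failure symbol $\bot$.
\State Write $S=M+E$ with $M\preceq\Lambda I$ and $\sn E\le r^2$, taking $E$ of
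least Frobenius norm. Set $\Gamma=(\tau^2-4r^2)I-M$ and $B=4r^2I-E$.
\State Draw from $Q(y,\Gamma;0,B)$ and divide the $m$ values by $\nu$. Return
$\hat\sigma$ and the resulting pairs $(i,Y_i)$.
\end{algorithmic}
\end{algorithm}

In Step 5, $\Gamma+B=\tau^2I-S$ and $\Gamma\succeq(2b-4\rho)\Lambda I\succeq s^2I$.
The pair is admissible, and it stays admissible if $B$ is perturbed by at most
$r^2$ in the norm $\sn\cdot$. Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-differentially private.
\item[(ii)] At every distribution $P$ on $[-1,1]^n$, it is a
$(\sigma,\delta)$-simulation with
\begin{equation}\label{eq:rate}
N\sigma^2=(1+Cb)\,F(\Sigma)+\frac{C\,(m+L)L^{10}}{b^5\epsilon^2N},
\qquad\text{where } F(\Sigma)\le\|\Sigma\| .
\end{equation}
\item[(iii)] Replace $\sn E$ by $k\|E\|_{\max}$ in \eqref{eq:F} and in Step 5,
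and replace $G$ by $\sqrt NG$. Every optimization in the algorithm is then a
semidefinite program of polynomial size. Parts (i) and (ii) still hold, with the
last term of \eqref{eq:rate} multiplied by $\sqrt N$.
\end{enumerate}
\end{theorem}

The algorithm is given no information about $\theta$ or $\Sigma$, and neither
needs to be sparse.

\subsection{FDR Control}

By Theorem~\ref{thm:main}, the expectation of any $[0,1]$-valued function of the
output is within $\delta$ of its value in the independent Gaussian model. This
covers error rates, coverage probabilities and power. We record two cases. On
output $\bot$, nothing is rejected.

\begin{theorem}\label{thm:fdr}
For every $P$ on $[-1,1]^n$, each of the following procedures, applied to the
output of Algorithm~\ref{alg:main}, is $(\epsilon,\delta)$-DP and has
$\mathrm{FDR}\le\alpha+\delta$.
\begin{enumerate}
\item[(i)] For the nulls $\theta_i\le0$, run AdaPT on the $m$ values
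$\tilde p_i=\Phi(-Y_i/\hat\sigma)$, with any public covariates and any update rule.
\item[(ii)] For the nulls $\theta_i=0$, order the $m$ values
$\tilde p_i=2\Phi(-|Y_i|/\hat\sigma)$ and reject the smallest $R$, where $R$ is
the largest $j\le m$ with $\tilde p_{(j)}\le\alpha j/n$, or zero if there is none.
\end{enumerate}
\end{theorem}

Running either procedure at level $\alpha-\delta$ gives $\mathrm{FDR}\le\alpha$.

\begin{example}[No first-order loss]
Suppose the coordinates are uncorrelated with a fixed common variance $v>0$.
They may be skewed and have any higher-order dependence. If
$(m+L)L^{10}=o(\epsilon^2N)$, then letting $b\to0$ slowly gives
$\sigma^2\le(1+o(1))v/N$, the variance of the non-private sample mean. The same
holds if all pairwise correlations are at most $\rho/k$ in absolute value.
Indeed, taking $M=vI$ in \eqref{eq:F} gives $F(\Sigma)\le v$, although
$\|\Sigma\|$ may be very large.
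\end{example}

\begin{example}[Arbitrary super-uniform tests]
Following subsample-and-aggregate \citep{nissim2007}, split an i.i.d.\ sample
into $N$ equal blocks. Compute any $p$-value $p_{ji}$ for hypothesis $i$ on
block $j$, by the same rule on each block, and put $X_{ji}=1-2p_{ji}$. If the
null $p$-values are super-uniform, then $\theta_i\le0$ under the null. One
individual affects one block, so Theorem~\ref{thm:fdr}(i) applies. No sensitivity
bound, independence across tests or mirror-conservativeness is needed.
\end{example}

\section{Optimality}

The next result shows that both terms of \eqref{eq:rate} are needed.

\begin{theorem}\label{thm:lower}
Let $m\le n$, $\epsilon\le1$, $\delta\le\epsilon/(40m)$,
$1/N\le\lambda\le m/16$, $N\ge CL^2$ and $\sigma^2\le c/L$. Suppose an
$(\epsilon,\delta)$-DP mechanism is a $(\sigma,\delta)$-simulation at every $P$
on $[-1,1]^n$ with $\|\Sigma\|\le\lambda$. Then
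\[
N\sigma^2\ge\max\Big\{\Big(1-\frac C{\sqrt{\log(1/\delta)}}\Big)\lambda,\ \
\frac m{400\,\epsilon^2N}\Big\}.
\]
For mechanisms with no privacy constraint, the statement holds with $\epsilon=1$.
\end{theorem}

Thus the coefficient of $\|\Sigma\|$ cannot be reduced below one. For fixed
$\lambda$ and small $\delta$, the largest $m$ that can be simulated at noise
level $O(N^{-1/2})$ is $\epsilon^2N$, up to logarithmic factors.

\section{Discussion}

Mirror peeling was introduced to save privacy budget while keeping AdaPT valid.
We have shown that it also makes exact Gaussian inference possible, up to an
error $\delta$, in dimensions where the full Gaussian vector is out of reach.

The result is theoretical. The constants and logarithmic powers are far from
practical, and we report no numerical study. The factor $\|\Sigma\|$ can be
costly for strongly correlated tests. Theorem~\ref{thm:lower} shows that it is
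needed for Definition~\ref{def:sim}, but does not show that it is needed for FDR
control. Two questions remain open. Our semidefinite version has no first-order
loss only for $m$ up to about $\sqrt N$, while the general version handles $m$
up to about $N$ by imposing $\binom nk$ constraints. Can an efficient algorithm
close this gap? And can the same guarantees be achieved under exact Gaussian
differential privacy?

\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{aronow2026} Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.
\bibitem[Barber and Cand\`es(2015)]{barber2015} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43.
\bibitem[Benjamini and Hochberg(1995)]{bh1995} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.
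\bibitem[Benjamini and Yekutieli(2001)]{by2001} Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.
\bibitem[Blanchard and Roquain(2008)]{blanchard2008} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2.
\bibitem[Chen et al.(2026)]{chen2026} Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem[Chernozhukov et al.(2013)]{cck2013} Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.
\bibitem[Chernozhukov et al.(2023)]{cck2023} Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33.
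\bibitem[Dwork and Lei(2009)]{dworklei2009} Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.
\bibitem[Dwork et al.(2006)]{dwork2006} Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\bibitem[Dwork and Roth(2014)]{dworkroth2014} Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.} 9.
\bibitem[Dwork et al.(2021)]{dwork2021} Dwork, C., Su, W. J. and Zhang, L. (2021). Differentially private false discovery rate control. \emph{J. Privacy and Confidentiality} 11.
\bibitem[Foucart and Rauhut(2013)]{foucart2013} Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
\bibitem[Homer et al.(2008)]{homer2008} Homer, N. et al. (2008). Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. \emph{PLoS Genet.} 4.
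\bibitem[Kuang et al.(2026)]{kuang2026} Kuang, Q., Gang, B. and Xia, Y. (2026). Gaussian differentially private $e$-values: construction, threshold calibration, and multiple testing. arXiv:2605.29388.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lei and Fithian(2018)]{lei2018} Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80.
\bibitem[Li and Fithian(2021)]{li2021} Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\bibitem[Lou et al.(2024)]{lou2024} Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
\bibitem[Nissim et al.(2007)]{nissim2007} Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. \emph{STOC}.
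\bibitem[Qiao et al.(2021)]{qiao2021} Qiao, G., Su, W. J. and Zhang, L. (2021). Oneshot differentially private top-$k$ selection. \emph{ICML}.
\bibitem[Rudelson and Vershynin(2008)]{rudelson2008} Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61.
\bibitem[Vollmer et al.(2016)]{vollmer2016} Vollmer, S. J., Zygalakis, K. C. and Teh, Y. W. (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{J. Mach. Learn. Res.} 17.
\bibitem[Wang et al.(2025)]{wang2025} Wang, K., Song, W., Xu, W. and Kong, L. (2025). SUP: an inferable private multiple testing framework with super uniformity. arXiv:2512.03859.
\bibitem[Xia and Cai(2023)]{xia2023} Xia, X. and Cai, Z. (2023). Adaptive false discovery rate control with privacy guarantee. arXiv:2305.19482.
\end{thebibliography}

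\appendix

\section{Proof of Theorem \ref{thm:inv}}

If $k=n$, then $Q(y,\Gamma;u,B)$ is exactly the law of the top $m$ of
$\Nor(y+u,\Gamma+B)$, and there is nothing to prove. Assume $k<n$ and put
$g=s/(4\sqrt L)$.

\paragraph{Step 1: a gap.}
Let $W\sim\Nor(y,\Gamma)$ with $\Gamma\succeq s^2I$. We claim that with
probability at least $1-2\beta$ there is a $t$ such that
\begin{equation}\label{eq:gap}
\#\{i:|W_i|>t\}\ge m,\qquad\#\{i:|W_i|>t-g\}\le k .
\end{equation}
Write $W=W^0+sZ$ with $Z$ standard normal and independent of $W^0$, and
condition on $W^0$. The coordinates are now independent. Choose $t>0$ with
$\sum_i\PP(|W_i|>t)=k/8$.

Let $\bar\Phi=1-\Phi$, $w=g/s$ and $z_0=\sqrt{2\log n}$. The normal hazard rate
at $z$ is at most $\max(z,0)+1$, and $w(z_0+w+1)\le\log2$. Hence
$\bar\Phi(z-w)\le2\bar\Phi(z)$ if $z-w\le z_0$. Otherwise
$\bar\Phi(z-w)\le1/(2n)$. Applying this to both tails gives
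\[
\sum_i\PP(|W_i|>t-g)\le k/4+1\le k/2 .
\]
By Chernoff's bounds, the first count in \eqref{eq:gap} is below $k/16$ with
probability at most $e^{-k/64}$, and the second exceeds $k$ with probability at
most $e^{-k/6}$. Since $k\ge16m+640L$, the claim follows.

\paragraph{Step 2: moving a small Gaussian between the stages.}
Suppose $\Gamma\succeq s^2I$, $\sn{B-4r^2I}\le3r^2$, $0\preceq D\preceq r^2I$ and
$\|u\|_\infty\le r$. We show that
\begin{equation}\label{eq:move}
\TV\big(Q(y,\Gamma;u,B+D),\ Q(y+u,\Gamma+D;0,B)\big)\le5\beta .
\end{equation}
Draw $W\sim\Nor(y,\Gamma)$ and $\xi\sim\Nor(u,D)$ independently. Let $A$ and $A'$
index the $k$ largest absolute coordinates of $W$ and $W+\xi$, respectively.
Given $(W,\xi)$, draw $\zeta\sim\Nor(0,B_A)$ and $\zeta'\sim\Nor(0,B_{A'})$ so
that they agree on $A\cap A'$. This is possible because both have the marginal
$\Nor(0,B_{A\cap A'})$. Then $\Pi_m((W+\xi)_A+\zeta)$ and
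$\Pi_m((W+\xi)_{A'}+\zeta')$ have the two laws in \eqref{eq:move}.

The coordinates of $\xi$, and conditionally those of $\zeta$ and $\zeta'$, are
normal with absolute mean at most $r$ and variance at most $7r^2$. Also
$g/6=r\sqrt{C_1L}/24$. For large $C_1$, each of the three vectors therefore has
sup norm at most $g/6$ except with probability $\beta$. Assume these bounds and
\eqref{eq:gap}, and let $J=\{i:|W_i|>t-4g/6\}$.

By \eqref{eq:gap}, $J\subseteq A$. Every $i\in J$ has $|W_i+\xi_i|>t-5g/6$, and
at most $k$ indices satisfy this inequality, so also $J\subseteq A'$. In both
final vectors, at least $m$ coordinates exceed $t-2g/6$ in absolute value, and
no coordinate outside $J$ does. Both outputs are thus the top $m$ within $J$,
where the two vectors agree. This proves \eqref{eq:move}.

For part (ii), take $\xi=0$ and add a vector $\Nor(0,4r^2I)$ to all coordinates
of $W$. Except with probability $3\beta$, the same argument places the top $m$ of
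the sum inside $J\subseteq A$.

\paragraph{Step 3: arbitrary decompositions.}
Let $D=\Gamma'-\Gamma=B-B'$. Then $\|D\|\le n\|D\|_{\max}\le4nr^2$. Write
$D/(4n)=D_+-D_-$ with $0\preceq D_\pm\preceq r^2I$. By convexity, the pairs
\[
(\Gamma_l,B_l)=\Big(\Gamma+\frac{lD}{4n},\ B-\frac{lD}{4n}\Big),\qquad l=0,\dots,4n,
\]
are admissible. Moreover
\[
(\Gamma_l+D_+,\ B_l-D_+)=(\Gamma_{l+1}+D_-,\ B_{l+1}-D_-),
\]
and $\sn{B_l-D_+-4r^2I}\le3r^2$. Apply \eqref{eq:move} with $u=0$, once to
$(\Gamma_l,B_l-D_+,D_+)$ and once to $(\Gamma_{l+1},B_{l+1}-D_-,D_-)$. It shows
that $Q(y+u,\Gamma_l;0,B_l)$ and $Q(y+u,\Gamma_{l+1};0,B_{l+1})$ are within
$10\beta$. Summing over $l$ gives $40n\beta$. A last application of
\eqref{eq:move}, with a zero matrix, moves $u$ to the second stage and proves (i).
\qed

\section{Proof of Lemma \ref{lem:weights}}

For $w>0$, the first time a standard Brownian motion meets the line $w-bt$ has
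the inverse Gaussian density
$g_w(t)=w(2\pi t^3)^{-1/2}\exp\{-(w-bt)^2/(2t)\}$, which has total mass one.
Since $1-1/a=b$,
\[
(1-\partial_w)g_w(t)\big|_{w=a}=g_a(t)\Big(1-\frac1a+\frac{a-bt}t\Big)=\frac at\,g_a(t)=q(t).
\]
Integrating gives $\int q=1$ and $\int tq(t)\,dt=a$, so $\E\kappa\le a$.
Differentiation under the integral is justified here and below because, for $w$
near $a$, $|\partial_wg_w|$ has a bounded integrable majorant.

Let $\phi_t$ be the $\Nor(0,t)$ density and $v_0=a-bT<0$. A Brownian path that
starts at $z<a$ and is at $v>v_0$ at time $T$ must have met the line $a-bt$. By
the strong Markov property,
\[
\phi_T(v-z)=\int_0^Tg_{a-z}(t)\,\phi_{T-t}(v-a+bt)\,dt,\qquad v>v_0 .
\]
Applying $1+\partial_z$ at $z=0$ gives
\begin{equation}\label{eq:embed}
(1+v/T)\phi_T(v)=\int_0^Tq(t)\,\phi_{T-t}(v-a+bt)\,dt,\qquad v>v_0 .
\end{equation}
Let $V=U+\sqrt{T-\kappa}\,Z$ with an independent $Z\sim\Nor(0,1)$. Let $\pi$ be
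the signed measure on $\R$ with density $(1+v/T)\phi_T(v)$, which has total mass
one. Let $\pi_+$ and $\pi_-$ be the masses of its positive and negative parts on
$(-\infty,v_0]$. By \eqref{eq:embed}, the law of $V$ equals the restriction of
$\pi$ to $(v_0,\infty)$ plus a nonnegative measure, whose mass must be
$\pi_+-\pi_-$. So for any $h:\R\to[0,1]$,
\[
\Big|\E h(V)-\int h\,d\pi\Big|\le\pi_+\le\Phi(v_0/\sqrt T)
\le\tfrac12e^{ab}e^{-b^2T/2}\le\beta .
\]
Take $h(v)=H(vx,B-Txx^\top)$. Then $\E h(V)=\E H(Ux,B-\kappa xx^\top)$. Also
$H(zx,B)=\int h(v)\phi_T(v-z)\,dv$, so
$\int h\,d\pi=H(0,B)+x^\top\nabla_uH(0,B)$. \qed

\section{Proof of Theorem \ref{thm:main}}

We always have $r^2\ge\rho G$. By \eqref{eq:par}, for any prescribed small
absolute constant $c_0$, a large enough $C_2$ ensures
\begin{equation}\label{eq:small}
\max\Big\{\frac{4T\sqrt k}{\sqrt{\rho G}},\ \frac{8kT}{b\rho G}\Big\}
\le\omega:=\frac{c_0\epsilon}L .
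\end{equation}

\subsection{Privacy}

Fix two neighboring datasets, and condition on $K$ and the weights, which do not
depend on the data. Primes refer to the second dataset. We claim that
\begin{equation}\label{eq:sens}
\|\hat\Sigma-\hat\Sigma'\|_{\max}\le6/N_0,\qquad
\|y-y'\|_\infty\le4T,\qquad\|S-S'\|_{\max}\le8T/b .
\end{equation}
Note that $\|x_j\|_\infty\le2$. If the changed record is among the last $N_1$,
the three differences are at most $0$, $2bT$ and $8T$. Otherwise
$\|\hat\theta-\hat\theta'\|_\infty\le2/N_0\le2/(bN)$. The first bound then
follows from $\hat\Sigma=N_0^{-1}\sum_{j\le N_0}X_jX_j^\top-\hat\theta\hat\theta^\top$.
The second follows from $y-y'=(\nu-\sum_jU_j)(\hat\theta-\hat\theta')$ and
$|\nu-\sum_jU_j|\le2NbT$. The third holds because each entry of $x_jx_j^\top$
changes by at most $8/N_0$.

By \eqref{eq:lip}, \eqref{eq:small} and \eqref{eq:sens}, both $NF(\hat\Sigma)$
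and $F(S)$ change by at most $\omega G$. For $c_0\le1/30$, the release of
$\Lambda$ and the noisy comparison in Step 4 are each $(\epsilon/3,0)$-DP. Fix
$\Lambda$. If $F(S)$ or $F(S')$ exceeds $\Lambda$, then both exceed $\Lambda-G$,
and both runs return $\bot$ with probability at least $1-\beta$. It remains to
compare Step 6 when $F(S),F(S')\le\Lambda$.

Let $(\Gamma,B)$ be the pair chosen for $S$, and put $u=y'-y$ and
$\tilde B=B+S-S'$. By \eqref{eq:small} and \eqref{eq:sens}, for every $|A|=k$,
\[
\|u_A\|_2\le\omega r,\qquad\|\tilde B_A-B_A\|_{\mathrm F}\le\omega r^2 .
\]
Thus $(\Gamma,\tilde B)$ is admissible, and its sum is $\tau^2I-S'$. By
Theorem~\ref{thm:inv}(i), the law sampled on the second dataset is within
$45n\beta$ of $Q(y,\Gamma;u,\tilde B)$, whichever pair the algorithm chooses for
$S'$.

This law has the same first stage as $Q(y,\Gamma;0,B)$. Given $W$, we need only
compare $\Nor(0,B_A)$ with $\Nor(u_A,\tilde B_A)$. Both covariances have spectrum
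in $[2r^2,6r^2]$. Let $\Delta=B_A^{1/2}\tilde B_A^{-1}B_A^{1/2}-I$, so that
$\|\Delta\|_{\mathrm F}\le\omega$. At the point $B_A^{1/2}Z$, with $Z$ standard
normal, the log-likelihood ratio is
\[
\tfrac12\{Z^\top\Delta Z-\log\det(I+\Delta)\}
-u_A^\top\tilde B_A^{-1}B_A^{1/2}Z+\tfrac12u_A^\top\tilde B_A^{-1}u_A .
\]
This quadratic polynomial has mean $O(\omega^2)$ and standard deviation
$O(\omega)$. By Gaussian hypercontractivity its $p$th moment norm is
$O(p\omega)$ for $p\ge2$. Markov's inequality with $p=10L$ shows that it is at
most $O(c_0\epsilon)\le\epsilon/3$, except with probability $\beta$.

Step 6 therefore satisfies the privacy inequality with parameters
$(\epsilon/3,O(n\beta))$. Composition gives $(\epsilon,O(n\beta))$-DP, and
$O(n\beta)\le\delta$ for large $C_0$. This proves (i).

\subsection{The scale}

\begin{lemma}\label{lem:conc}
Let $v_1,\dots,v_J\in\R^n$ be independent with $\|v_j\|_\infty\le w$, where
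$J\le N$, and let $S=\sum_jv_jv_j^\top$. For any $\gamma\in(0,1]$, with
probability at least $1-\beta$,
\[
\sn{S-\E S}\le\gamma\sn{\E S}+Cw^2kL^5/\gamma .
\]
\end{lemma}

\begin{proof}
We use an inequality of \citet{rudelson2008}, in the form of
\citet[Lemma 12.36]{foucart2013}. For fixed vectors with $\|v_j\|_\infty\le w$,
independent random signs $\varepsilon_j$ and $k\le J$,
\[
\E\Big\|\sum_j\varepsilon_jv_jv_j^\top\Big\|_{(k)}
\le Cw\sqrt k\,\log(4k)\sqrt{\log(8n)\log(9J)}\ \sn S^{1/2}.
\]
If $J<k$, pad with zero vectors. In either case the logarithmic factor is
$O(L^2)$. By the Kahane--Khintchine inequality \citep[Chapter 4]{ledoux1991},
the $p$th moment norm of this random norm is at most $C\sqrt p$ times its mean.
Take $p=10L$, and let $D_p$ be the $p$th moment norm of $\sn{S-\E S}$.
Symmetrization and Jensen's inequality give
\[
D_p\le\chi\,(\sn{\E S}+D_p)^{1/2},\qquad\chi=Cw\sqrt k\,L^{5/2}.
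\]
Hence $D_p\le\chi\sn{\E S}^{1/2}+\chi^2$. By Markov's inequality the deviation
exceeds $eD_p$ with probability at most $\beta$. The arithmetic-geometric mean
inequality completes the proof.
\end{proof}

Put $\lambda=F(\Sigma)$ and $d=\theta-\hat\theta$, and recall that
$\sn\Sigma\le2\lambda$. We apply the lemma with $\gamma=b\rho/4$. By Hoeffding's
inequality, $\|d\|_\infty^2\le24L/N_0$ except with probability $\beta$. In that
case $Nk\|dd^\top\|_{\max}/\rho\le G/4$. We have
\[
\hat\Sigma=N_0^{-1}\sum_{j\le N_0}(X_j-\theta)(X_j-\theta)^\top-dd^\top .
\]
So Lemma~\ref{lem:conc} and \eqref{eq:lip} give, except with a further
probability $\beta$,
\begin{equation}\label{eq:pilot}
|NF(\hat\Sigma)-N\lambda|\le bN\lambda+\frac{CkL^5}{b^2\rho^2}+\frac G4\le bN\lambda+G .
\end{equation}
Let $\mathcal G$ be the event that these bounds hold and $|\ell_1|\le G$. It
depends only on $\ell_1$ and the first $N_0$ records, and
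$\PP(\mathcal G)\ge1-3\beta$. Since $1+b\le a$ and $2a^3\le3$, on $\mathcal G$,
\begin{equation}\label{eq:Lam}
a^2N\lambda+4G\le\Lambda\le a^4N\lambda+10G .
\end{equation}
As $\nu\ge(1-b)(1-2b)N$, it follows that $\hat\sigma\le\sigma$ on $\mathcal G$,
with $\sigma$ as in \eqref{eq:rate}.

From now on, condition on $\ell_1$ and the first $N_0$ records, within
$\mathcal G$. The $x_j$ are i.i.d.\ with mean $d$. The matrix
$S^*=\sum_{j\le N_1}\kappa_jx_jx_j^\top$ has expectation
$N_1(\E\kappa)(\Sigma+dd^\top)$. Apply Lemma~\ref{lem:conc} to
$v_j=\sqrt{\kappa_j}\,x_j$, with $w^2=4T$. Except with probability $\beta$,
\begin{equation}\label{eq:Sstar}
F(S^*)\le(a+b)N\lambda+\frac{CTkL^5}{b\rho^2}+\frac G2
\le a^2N\lambda+G\le\Lambda-3G .
\end{equation}
Finally, the Poisson Chernoff bound gives
$\PP(K>N_1)\le e^{-b^2N_1/2}\le\beta$.

\subsection{The law of the output}

Extend $(x_j,U_j,\kappa_j)$ to an infinite i.i.d.\ sequence. Let $K_t$ be an
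independent Poisson process of rate one, with $K=K_\nu$. For $0\le t\le\nu$, define
\[
y(t)=\nu\hat\theta+\sum_{j\le K_t}U_jx_j+(\nu-t)d,\qquad
S(t)=\sum_{j\le K_t}\kappa_jx_jx_j^\top .
\]
By \eqref{eq:Sstar}, the Poisson bound and the monotonicity of $F$,
\begin{equation}\label{eq:bad}
\PP\{F(S(t))>\Lambda-3G\}\le2\beta\qquad\text{for all }t\le\nu .
\end{equation}
Fix a measurable set $O$ of outputs of Algorithm~\ref{alg:two}. If
$F(S)\le\Lambda$, let $\Psi(y,S)=Q(y,\Gamma;0,B)(O)$, where $(\Gamma,B)$ is the
pair that Step 5 assigns to $S$. Otherwise let $\Psi(y,S)=0$. Put
$\psi(t)=\E\Psi(y(t),S(t))$.

At $t=0$ we have $y(0)=\nu\theta$ and $S(0)=0$, so Step 5 chooses $E=0$. By
Theorem~\ref{thm:inv}(ii), $\psi(0)$ is within $3\beta$ of
$\PP\{\Pi_m(\nu\theta+\tau Z)\in O\}$. At $t=\nu$, the algorithm reaches Step 6
with input $(y(\nu),S(\nu))$ unless $K>N_1$, $\ell_2>G$ or \eqref{eq:Sstar}
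fails. So $\psi(\nu)$ is within $3\beta$ of the probability that the algorithm
produces an element of $O$ before rescaling. It remains to compare $\psi(0)$ with
$\psi(\nu)$.

Let $0<h\le1$ and $t\le\nu-h$. Condition on the process up to time $t$, and
suppose $S=S(t)$ satisfies $F(S)\le\Lambda-3G$. Let $(\Gamma,B)$ be its pair. Put
$y=y(t)-hd$ and
\[
\mathcal H(u,\tilde B)=Q(y,\Gamma;u,\tilde B)(O).
\]
Write $\mathcal H_0$ and $\nabla\mathcal H_0$ for the value and the gradient in
$u$ at $(0,B)$. We evaluate $\Psi$ in three situations.

\emph{At time $t$.} By Theorem~\ref{thm:inv}(i) and Taylor's formula,
\begin{equation}\label{eq:drift}
\Psi(y+hd,S)=\mathcal H(hd,B)+O(n\beta)
=\mathcal H_0+h\,d^\top\nabla\mathcal H_0+O(h^2+n\beta).
\end{equation}
Here we used that, given $W$, the second derivative along $d$ is at most
$d_A^\top B_A^{-1}d_A\le4k/r^2\le1$ in absolute value.

\emph{At time $t+h$, with no arrival.} The state is $(y,S)$, and
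$\Psi(y,S)=\mathcal H_0$.

\emph{At time $t+h$, with one arrival $(x,U,\kappa)$.} The state is
$(y+Ux,S+\kappa xx^\top)$. By \eqref{eq:small}, $\|Ux\|_\infty\le r$ and
$k\|Txx^\top\|_{\max}\le4kT\le\rho G\le r^2$. Hence
$F(S+\kappa xx^\top)\le\Lambda$, and $(\Gamma,B-\kappa xx^\top)$ is admissible.
Theorem~\ref{thm:inv}(i) gives
\[
\Psi(y+Ux,S+\kappa xx^\top)=\mathcal H(Ux,B-\kappa xx^\top)+O(n\beta).
\]
On the right, the first-stage vector $W$ is independent of $(x,U,\kappa)$, and
$B_A\succeq3r^2I\succeq Tx_Ax_A^\top$. Apply Lemma~\ref{lem:weights} given $W$
and $x$, and then average. Since $\E x=d$,
\begin{equation}\label{eq:jump}
\E\Psi(y+Ux,S+\kappa xx^\top)=\mathcal H_0+d^\top\nabla\mathcal H_0+O(n\beta).
\end{equation}

The probabilities of zero, one and more arrivals are $1-h+O(h^2)$, $h+O(h^2)$
and $O(h^2)$. The gradient terms in \eqref{eq:drift} and \eqref{eq:jump}
therefore cancel. Together with \eqref{eq:bad}, this yields
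\[
|\psi(t+h)-\psi(t)|=O(h^2+n\beta).
\]
Choose $h\in[\sqrt\beta/2,\sqrt\beta]$ with $\nu/h$ an integer, and sum over the
steps. We obtain $|\psi(\nu)-\psi(0)|=O(nN\sqrt\beta)$, uniformly in $O$. Events
containing $\bot$ are handled by taking complements.

After division by $\nu$, the conditional law of the output is thus within
$O(nN\sqrt\beta)$ of that of $(\hat\sigma,\Pi_m(\theta+\hat\sigma Z))$. In
Definition~\ref{def:sim}, take the law of $\hat\sigma$ given $\mathcal G$. The
total error is $O(nN\sqrt\beta)=O(\delta/N^4)$, which is at most $\delta$ for
large $C_0$. This proves (ii).

\subsection{The semidefinite version}

Since $\sn E\le k\|E\|_{\max}$, the pair in Step 5 still satisfies
$\sn{B-4r^2I}\le r^2$. The modified $F$ is still homogeneous, subadditive,
monotone and at most $\|S\|$. It satisfies \eqref{eq:lip} with $k\|S-S'\|_{\max}$
in place of $\sn{S-S'}$. Apart from the two applications of
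Lemma~\ref{lem:conc}, this entrywise form is the only form of \eqref{eq:lip}
used above.

Replace those two applications by Hoeffding's inequality for each entry. Except
with probability $O(\beta)$, both $N\|\hat\Sigma-\Sigma\|_{\max}$ and
$\|S^*-\E S^*\|_{\max}$ are $O(T\sqrt{NL})$. Multiplied by $k/\rho$, this is at
most $\sqrt NG/2$. So the final bounds of \eqref{eq:pilot} and
\eqref{eq:Sstar} hold with $\sqrt NG$ in place of $G$. The rest of the proof is
unchanged, which proves (iii). \qed

\section{Proof of Theorem \ref{thm:fdr}}

Privacy follows by post-processing. The false discovery proportion lies in
$[0,1]$. By Theorem~\ref{thm:main}(ii), it is enough to prove
$\mathrm{FDR}\le\alpha$ for the input $\Pi_m(Y)$, where
$Y\sim\Nor(\theta,\hat\sigma^2I)$ and $\hat\sigma$ is fixed.

For (i), condition on $|Y_1|,\dots,|Y_n|$. This fixes the selected set, and the
signs remain independent. For a null $i$, the odds of a positive sign are
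$\exp(2\theta_i|Y_i|/\hat\sigma^2)\le1$. So the selected $p$-values are
conditionally independent, and the null ones satisfy \eqref{eq:mirror}. The
theorem of \citet{lei2018} applies conditionally.

For (ii), the $n$ two-sided $p$-values are independent, and the null ones are
uniform. Every rejected $p$-value is at most $\alpha R/n$, and $R$ is
nonincreasing in each $p$-value. These conditions imply
$\mathrm{FDR}\le\alpha$ \citep{blanchard2008}. \qed

\section{Proof of Theorem \ref{thm:lower}}

Consider laws under which the first $m$ coordinates all equal one variable
$\xi\in[1/4,1]$ and the others are zero. Then $\|\Sigma\|=m\operatorname{Var}\xi$.
Since $\sigma^2\le c/L$, we have $\PP(\sigma\|Z\|_\infty\ge1/8)\le\delta$. Outside
this event, the ideal output selects the first $m$ coordinates. Average the
released values and add independent Gaussian noise of variance
$\max(\sigma^2-\hat\sigma^2,0)/m$. The resulting statistic $\bar Y$ satisfies
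\begin{equation}\label{eq:red}
\TV\big(\mathrm{law}(\bar Y),\ \Nor(\E\xi,\sigma^2/m)\big)\le2\delta .
\end{equation}

\paragraph{The second term.}
Compare $\xi\equiv1/2$ with the variable that equals $1$ with probability
$1/(10mN)$ and $1/2$ otherwise. Both have $\|\Sigma\|\le1/N\le\lambda$. The two
samples differ in $1/(10m)$ records on average. Changing one record moves the
output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. For
$\epsilon=1$, the bound $2\epsilon$ holds without any privacy assumption. By
\eqref{eq:red}, the standardized mean difference $h=1/(20\sqrt mN\sigma)$
satisfies
\[
\frac{\min(h,1)}3\le2\Phi(h/2)-1\le\frac\epsilon{5m}+4\delta\le\frac{0.3\,\epsilon}m .
\]
Hence $h\le\epsilon/m$, which means $\sigma\ge\sqrt m/(20\epsilon N)$.

\paragraph{The first term.}
Assume $N\sigma^2<\lambda$, since otherwise we are done. Put
$z=\sqrt{2\log(1/\delta)}$ and $t=z\sqrt{N\sigma^2/\lambda}$, so that
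$t\le z\le\sqrt N/2$. Let $\xi=1/2+\sqrt{\lambda/m}\,\varepsilon$, where
$\varepsilon=\pm1$ has mean zero under $P_0$ and mean $t/\sqrt N$ under $P_1$.
Both laws have $\|\Sigma\|\le\lambda$. By \eqref{eq:red}, the event
$\{\bar Y\ge1/2+z\sigma/\sqrt m\}$ has probability at most $3\delta$ under $P_0$
and at least $1/2-2\delta\ge0.45$ under $P_1$.

Under $P_1$, the log-likelihood ratio $\sum_j\log(1+t\varepsilon_j/\sqrt N)$ has
mean at most $t^2/2+t^4/N$ and variance $O(t^2)$. By Chebyshev's inequality, it
exceeds $w=t^2/2+t^4/N+Ct$ with probability at most $1/4$. A change of measure
gives $0.45\le1/4+3\delta e^w$, so $w\ge z^2/2-3$. Therefore
\[
\frac{N\sigma^2}\lambda=\frac{t^2}{z^2}\ge1-\frac{2z^2}N-\frac Cz .
\]
Since $z^2\le2L$ and $N\ge CL^2$, we have $z^2/N=O(1/z)$, which completes the
proof. \qed

\end{document}
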